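# Necessary Symmetry for SPO+ in Predict-Then-Optimize Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPO+ surrogate recovers the mean cost under central symmetry, and more generally when the optimization oracle is balanced under reflection of the cost law. We determine how much symmetry this requires on a fixed feasible set, when the cost is a varying mean plus additive noise. On a polytope, every mean is a Bayes report if and only if the noise is symmetric along each *essential* face, meaning a face that is not a signed Minkowski combination of lower-dimensional polytopes. Zonotopes need only symmetric edge marginals. Rank weights of polynomial degree $\rho$ need symmetry among every $\rho+1$ items. Connected matroids, assignment, and shortest paths without a cut node need full central symmetry. Decision consistency behaves differently. On a smooth, strictly convex, centrally symmetric set of dimension at least two, it is equivalent to identification of the mean, and on an ellipsoid it holds exactly for symmetric noise. On a polytope it never forces symmetry. All results concern population risks.

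## 1 Introduction

In predict-then-optimize learning, a predicted cost vector is passed to a linear optimization problem, and the predictor is often trained with the convex SPO+ loss of Elmachtoub and Grigas (2022). The standard guarantees for this loss assume that the cost is centrally symmetric about its mean. Xu et al. (2026) weaken the assumption to *selection balance*: the expected optimizer is unchanged when the cost is reflected through its mean. They combine balance with a crossing condition to identify the mean, modulo directions that the feasible set cannot see.

Balance is one vector equation at one mean, so many asymmetric laws satisfy it. A regression model asks for more. If $C=\mu(X)+\varepsilon$, the same noise must be balanced at every mean that the covariates produce. It is not clear whether this leaves any room for asymmetry.

Three items suffice to show that the answer depends on the feasible set. In Example 4.1, one asymmetric noise law is balanced at every mean when the task is to rank the items, and unbalanced when the task is to pick the cheapest. We therefore ask: **on a given feasible set, which asymmetric noise laws does SPO+ tolerate at every mean?**

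Our results are as follows.

- **An exact criterion on polytopes.** Balance at every mean is equivalent to symmetry along the essential faces, and no smaller family of projections suffices (Theorem 5.2). In particular, balance forces full central symmetry exactly when the polytope itself is essential.
- **The criterion for standard problems.** Theorem 6.2 evaluates it for zonotopes, rank-weighted objectives, matroids, shortest paths and assignment.
- **A converse to SPO+ consistency.** On smooth, strictly convex, centrally symmetric sets, correct decisions at every mean already imply that every mean is identified. On ellipsoids they imply symmetry of the noise (Theorem 7.1).
- **Failure of that converse on every polytope.** Each polytope admits asymmetric noise with correct decisions at every mean. On an essential polytope the Bayes report is then unique, always gives the right decision, and is sometimes biased (Theorem 7.2).

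## 2 Related work

**Symmetry assumptions for SPO+.** Elmachtoub and Grigas (2022) prove Fisher consistency under central symmetry, and Liu and Grigas (2021) give calibration bounds. Tan et al. (2026) give sufficient conditions for a robust variant and for a rescaled loss. Ho-Nguyen and Kılınç-Karzan (2022) show that consistency can fail without symmetry, in one dimension and in multiclass classification. Xu et al. (2026) introduce selection balance, give an asymmetric one-dimensional law whose mean is not a Bayes report, and bound the bias under approximate symmetry. These works provide sufficient conditions, counterexamples, or criteria at a single cost law. We characterize the noise laws that work across all means on a fixed feasible set.

**What a perturbed optimizer determines.** The convex duality of expected optimizers is standard (Hofbauer and Sandholm, 2002; Berthet et al., 2020). On the simplex, it is classical that choice probabilities at all utility vectors determine the law of the noise differences. Yellott (1980) studies the related reversibility of Thurstone ranking models. Gorin and Koldobskii (1987) study when a measure is determined by its potential with a norm kernel. For the Euclidean norm, that uniqueness underlies the energy distance (Baringhaus and Franz, 2004; Székely and Rizzo, 2013).

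**Signed Minkowski decompositions.** Hertrich et al. (2023) and Koutschan et al. (2025) show, in our terminology, that simplices are essential. Koutschan, Ponomarchuk and Schicho (2024) give an algorithm that decomposes a piecewise linear function into maxima of as few terms as possible. Baumbach et al. (2025) study a related invariant, the adjoint degree drop. Their facet inequality and their description of zonotopes parallel the geometry in Lemma 6.1 and Theorem 6.2(a). For matroids we use the decomposition of Ardila, Benedetti and Doker (2010).

## 3 Additive Noise and Population Notions

Let $S\subset\mathbb R^d$ be compact and convex, with $L=\operatorname{span}(S-S)$ and $k=\dim L\ge1$. Write $h_S(x)=\max_{w\in S}x^\top w$ and $W^*(c)=\arg\min_{w\in S}c^\top w$, and let $w^*(c)\in W^*(c)$ be a measurable selection. The SPO+ loss of a report $\theta$ is

$$
\ell(\theta,c)=h_S(c-2\theta)+2\theta^\top w^*(c)+h_S(-c).
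$$

The loss is unchanged by translating $S$, and it depends on $\theta$ only through the orthogonal projection $P_L\theta$. We may therefore place $S$ in $L$ and identify quotient reports with vectors in $L$. Interiors and densities are taken in $L$.

**Assumption 3.1 (Additive noise).** The cost is $C=\mu+\varepsilon$. The noise is integrable and has mean zero, its law does not depend on $\mu$, and $P_L\varepsilon$ has a density $f$ on $L$.

This assumption holds throughout. It makes the optimizer almost surely unique, so the selection rule plays no role, and we may replace $\mu$ and $\varepsilon$ by their projections onto $L$. A *Bayes report* at $\mu$ is a minimizer of $R_\mu(\theta)=\mathbb E\,\ell(\theta,\mu+\varepsilon)$. The *selection imbalance* is

$$
b_S(\mu)=\mathbb E\,w^*(\mu+\varepsilon)-\mathbb E\,w^*(\mu-\varepsilon).
$$

We use three properties of the noise.

1. It is **balanced on $S$** if $b_S(\mu)=0$ for every $\mu$.
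2. It is **decision consistent on $S$** if, for every $\mu$, Bayes reports exist and each of them satisfies $W^*(\theta)\subseteq W^*(\mu)$.
3. It is **symmetric along** a subspace $V\subseteq L$ if $P_V\varepsilon\overset d=-P_V\varepsilon$. Central symmetry means symmetry along $L$.

Let $g_S(x)$ be the maximizer of $x^\top w$ over $S$, defined for almost every $x$. Put

$$
\Phi_\pm(x)=\mathbb E\,h_S(x\pm\varepsilon),\qquad \nu(e)=f(e)-f(-e).
$$

Symmetry along $V$ says that the marginal $\nu_V$ of $\nu$ on $V$ vanishes. Equivalently, the Fourier transform $\hat\nu$ vanishes on $V$. We call $S$ *smooth* if every boundary point has a unique outer unit normal.

**Lemma 3.2 (Bayes reports).**

(a) The functions $\Phi_\pm$ are convex and $C^1$, and

$$
b_S(-x)=\nabla\Phi_-(x)-\nabla\Phi_+(x)=(g_S*\nu)(x).\tag{1}
$$

The mean $\mu$ is a Bayes report at $\mu$ if and only if $b_S(\mu)=0$.

(b) Suppose that $f>0$ everywhere, or that $k\ge2$ and $S$ is smooth. Then $\Phi_\pm$ are strictly convex, and $\nabla\Phi_\pm$ are homeomorphisms from $L$ onto $\operatorname{int}S$. The Bayes report is unique and is given by

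$$
\theta(-x)=-\tfrac12(x+Tx),\qquad T=(\nabla\Phi_+)^{-1}\circ\nabla\Phi_-.\tag{2}
$$

The proof is in Appendix A. In the setting of (b), balance on $S$ is exactly unique identification of every mean in the quotient.

## 4 Balance Does Not Require Symmetry

**Example 4.1 (Ranking versus selecting).** Let $E_1,E_2,E_3$ be independent standard exponential variables, and let $\varepsilon_i=\log E_i-\mathbb E\log E_i$.

First let $S$ be the hexagon whose vertices are the permutations of $(2,1,0)$. Then $w_i^*(c)=\#\{j:c_j>c_i\}$. Each difference $\varepsilon_i-\varepsilon_j$ is symmetric, so the noise is balanced on $S$.

Next let $S$ be the triangle $\operatorname{conv}\{e_1,e_2,e_3\}$, and take $\mu=(0,\log2,\log2)$. Under $\mu+\varepsilon$, item 1 is cheapest with probability $1/2$. Under $\mu-\varepsilon$, it is cheapest with probability

$$
\int_0^\infty e^{-t}(1-e^{-2t})^2\,dt=\frac8{15}.
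$$

The mean is therefore not a Bayes report.

The two sets have the same effective space and the same edge directions. The difference is that the hexagon is a sum of segments, while the triangle cannot be built from segments even with negative coefficients.

## 5 Essential Faces and the Exact Balance Condition

For a polytope $Q$, write $L_Q=\operatorname{span}(Q-Q)$, and let $Q^a$ be the face on which $a^\top w$ is maximal. We count $Q$ among its own faces.

**Definition 5.1 (Essential polytope).** A polytope $Q$ with $\dim Q\ge1$ is *essential* if $h_Q$ is not a finite real linear combination of support functions of polytopes of smaller dimension.

Points are allowed in the combination. The property is invariant under affine isomorphisms, and every segment is essential.

**Theorem 5.2 (Balance if and only if symmetry along essential faces).** Let $S$ be a polytope.

(a) The noise is balanced on $S$ if and only if it is symmetric along $L_F$ for every essential face $F$ of $S$.

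(b) Let $\mathcal U$ be a finite family of subspaces of $L$. Symmetry along all members of $\mathcal U$ implies balance, for every noise law, if and only if each essential face $F$ has $L_F\subseteq U$ for some $U\in\mathcal U$.

(c) Balance on $S$ implies central symmetry, for every noise law, if and only if $S$ is essential.

The counterexamples needed in (b) and (c) can be chosen with smooth, everywhere positive densities.

The proof rests on a dichotomy for the oracle. Since $g_Q(x)$ depends only on $P_{L_Q}x$, we may regard $g_Q$ as a function on $L_Q$.

**Lemma 5.3 (Oracle dichotomy).** Let $Q$ be a polytope with $V=L_Q\ne\{0\}$. There are $a_1,\dots,a_N\in V\setminus\{0\}$ and a vector-valued polynomial $q$ such that, as distributions on $V$,

$$
\partial_{a_1}\cdots\partial_{a_N}g_Q=q(\partial)\,\delta_0.\tag{3}
$$

In any such identity, $q\neq0$ if and only if $Q$ is essential. If $Q$ is not essential, then $g_Q$ is almost everywhere an integer combination of the oracles $g_F$ of its proper faces.

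*Proof idea for Theorem 5.2.* Sending the mean to infinity along a normal of $F$ transfers balance from $S$ to $F$. If $F$ is essential, (3) turns $g_F*\nu=0$ into a nontrivial constant-coefficient differential equation for $\nu_{L_F}$. Such an equation has no nonzero integrable solution. Conversely, the last part of Lemma 5.3 expands $g_S$ in the oracles of essential faces. Appendix B gives the full proofs. ∎

**Remark 5.4 (Known ingredients).** Differentiating the indicator of a simplicial cone is a standard device (Barvinok, 2002). The expansion in faces is close to the decomposition algorithm of Koutschan, Ponomarchuk and Schicho (2024), and we give a short direct proof. What we add is the exact description of the kernel of $\nu\mapsto g_S*\nu$, and with it the necessary and sufficient condition for SPO+.

**Remark 5.5 (Covariates and restricted means).** Suppose $C=\mu(X)+\sigma(X)\varepsilon$, with $\sigma>0$ and $\varepsilon$ independent of $X$. The conditional imbalance is $b_S(\mu(X)/\sigma(X))$, and $b_S$ is continuous. If $\mu(X)/\sigma(X)$ has full support in $L$, the conditional mean is therefore almost surely Bayes exactly when the noise is balanced on $S$.

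If $\varepsilon$ has an independent nondegenerate Gaussian summand, then $b_S$ is real analytic by (1). In that case, asymmetry along one essential face makes the mean suboptimal for almost every $\mu$.

## 6 Essential Faces of Standard Feasible Sets

**Lemma 6.1 (Facet test).** If $Q^u$ is an essential facet of $Q$ and $Q^{-u}$ is not a facet, then $Q$ is essential. In particular, every simplex of positive dimension is essential.

For nonconstant weights $\omega_1\ge\dots\ge\omega_d$, let $S_\omega$ be the convex hull of the permutations of $\omega$. Let $\rho(\omega)\in\{1,\dots,d-1\}$ be the degree of the polynomial interpolating $j\mapsto\omega_j$.

**Theorem 6.2 (Symmetry required by standard problems).**

(a) On a zonotope, the noise is balanced if and only if $a^\top\varepsilon$ is symmetric for every edge direction $a$. On no other polytope does symmetry of finitely many one-dimensional projections guarantee balance.

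(b) The noise is balanced on $S_\omega$ if and only if $(\varepsilon_i-\varepsilon_j)_{i,j\in I}$ is centrally symmetric for every set $I$ of $\rho(\omega)+1$ items.

(c) The following polytopes are essential, so balance on them is equivalent to central symmetry of $P_L\varepsilon$:

1. the base polytope of a connected matroid with at least two elements;
2. the $s$–$t$ path polytope of a directed acyclic graph that has at least two $s$–$t$ paths and no internal node common to all of them;
3. the $n\times n$ assignment polytope, for $n\ge2$.

*Proof idea.* Part (a) follows because the essential faces of a zonotope are its edges. Part (b) expands $h_{S_\omega}$ in maxima over subsets of items. For matroids, the coefficient of the full simplex in such an expansion is the beta invariant, up to sign. Paths and assignments are built one facet at a time using Lemma 6.1. Details are in Appendix C. ∎

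The oracle of a Cartesian product splits over its factors. Part (c) therefore also settles arbitrary matroids and acyclic graphs: symmetry is required separately on each connected component of the matroid, or on each block between successive cut nodes of the graph.

**Example 6.3 (Independent skewed noise).** Suppose the $\varepsilon_i$ are i.i.d. If $\rho(\omega)=1$, the noise is always balanced on $S_\omega$. If $\rho(\omega)\geq2$, a finite nonzero third moment rules out balance, because

$$
\mathbb E\big[(\varepsilon_1-\varepsilon_3)^2(\varepsilon_2-\varepsilon_3)\big]=-\mathbb E\,\varepsilon_1^3.
$$

**Example 6.4 (Top-$m$ selection and position caps).** We have $\rho(\omega)=d-1$ exactly when

$$
\sum_{j=1}^d(-1)^{j-1}\binom{d-1}{j-1}\omega_j\ne0.
$$

For top-$m$ selection with $1\le m<d$, this sum is $(-1)^{m-1}\binom{d-2}{m-1}$, so full symmetry is required.

The capped simplex $\{w:\sum_iw_i=1,\ 0\le w_i\le\kappa\}$, with $1/d<\kappa\le1$, has weights $(\kappa,\dots,\kappa,1-m\kappa,0,\dots,0)$, where $m=\lfloor1/\kappa\rfloor$. The sum is then

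$$
(-1)^{m-1}\binom{d-2}{m-1}\Big(d\kappa-\frac{d-1}m\Big).
$$

Full symmetry is thus required at every cap except the $d-2$ values $\kappa=(d-1)/(dm)$, $m=1,\dots,d-2$.

## 7 Decision Consistency on Smooth Sets and on Polytopes

At a single cost law, a correct decision need not identify the mean, as Xu et al. (2026) emphasize. Across a location family, the distinction can disappear.

**Theorem 7.1 (Correct decisions force identification).** Let $k\ge2$, and let $S$ be centrally symmetric, smooth and strictly convex. Then the noise is decision consistent on $S$ if and only if it is balanced on $S$. If $S$ is an ellipsoid, or an $\ell_p$ ball with $2\le p<\infty$, both properties are equivalent to central symmetry of the noise.

*Proof idea.* Correct decisions make the gradients of the convex conjugates of $\Phi_+$ and $\Phi_-$ parallel. Their level sets are connected when $k\ge2$, so one conjugate is a function of the other. Central symmetry of $S$ makes that function an increasing involution, which must be the identity. See Appendix D. ∎

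The symmetry hypothesis of Elmachtoub and Grigas (2022) is therefore necessary for consistency at all means on a single disk. No polytope has this property.

**Theorem 7.2 (Polytopes tolerate asymmetric noise).** Let $S$ be a polytope. Let $B\subset L$ be an open ball such that the optimizer is unique and constant on each of $B$ and $-B$. There is a noise law with a smooth positive density such that:

1. the noise is not centrally symmetric;
2. the noise is decision consistent on $S$;
3. $\theta(\mu)=\mu$ for every $\mu\notin B\cup(-B)$;
4. if $S$ is essential, then $\theta(\mu)\ne\mu$ on a nonempty open set.

*Proof idea.* Identity (3) lets us perturb a Gaussian density so that the imbalance is supported in $B\cup(-B)$. The homeomorphism $T$ then cannot move a point out of its ball. See Appendix D. ∎

Since $B$ can be arbitrarily small, Theorem 5.2 does need a condition on the range of means, such as those in Remark 5.5. The separation also occurs for familiar noise laws.

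**Proposition 7.3 (Exchangeable noise).** Let $S=S_\omega$, and suppose the noise is exchangeable with $f>0$. Then the coordinates of $\theta(\mu)$ have the same order and the same ties as those of $\mu$. Hence $\theta(\mu)$ gives optimal decisions on $S_{\omega'}$ for every weight vector $\omega'$.

For instance, take i.i.d. centered Gumbel noise and $d\ge3$. The Bayes report for top-$m$ selection is biased at some means, by Examples 6.3 and 6.4. It nevertheless solves the top-$m'$ problem correctly for every $m'$ and every mean.

## 8 Discussion, limitations, and conclusion

Across a location family on a polytope, selection balance is a symmetry condition on finitely many projections of the noise. It is strictly weaker than central symmetry for linear ranking and for zonotopes of dimension at least two. It is no weaker for top-$m$ selection, assignment, or shortest paths without a cut node. On ellipsoids of dimension at least two, even decision consistency requires full symmetry.

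The results assume that the shape of the noise does not change with the mean, and they give no finite-sample rates. We do not know whether central symmetry of $S$ can be dropped from Theorem 7.1. We also do not describe all decision-consistent noise laws on a polytope.

## Appendix A. Proof for the Bayes Report

**Proof of Lemma 3.2.** (a) The function $h_S$ is convex and Lipschitz, with gradient $g_S$ almost everywhere. Since the noise has a density, dominated convergence gives $\nabla\Phi_\pm(x)=\mathbb E\,g_S(x\pm\varepsilon)$ at every $x$. A differentiable convex function is $C^1$. The relation $w^*(c)=g_S(-c)$ holds almost everywhere and yields (1).

With $x=-\mu$,

$$
R_\mu(\theta)=\Phi_+(\mu-2\theta)+2\theta^\top\nabla\Phi_-(x)+\Phi_-(x).
$$

This is convex and differentiable in $\theta$. Hence $\theta$ is Bayes exactly when $y=\mu-2\theta$ satisfies

$$
\nabla\Phi_+(y)=\nabla\Phi_-(x).\tag{4}
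$$

The choice $\theta=\mu$ corresponds to $y=x$, which proves (a).

(b) Suppose $\Phi_-$ is affine on a segment $[x,x']$ with $x\ne x'$. By subadditivity of $h_S$,

$$
h_S(x-e)+h_S(x'-e)=h_S(x+x'-2e)\tag{5}
$$

for almost every $e$ under the noise law.

If $f>0$, continuity extends (5) to all $e$. Taking $e=(x+x')/2$ shows that $S$ has zero width in the direction $x-x'\in L\setminus\{0\}$, which is impossible.

If $S$ is smooth, note that (5) makes $x-e$ and $x'-e$ share a maximizer. They are then linearly dependent, so $e$ lies on the line through $x$ and $x'$. For $k\ge2$ this contradicts the existence of a density.

Thus $\Phi_-$ is strictly convex, and the same argument applies to $\Phi_+$. Since $\Phi_\pm-h_S$ is bounded, the convex conjugates $\Phi_\pm^*$ have domain $S$. We now apply Rockafellar (1970, Theorem 26.5). For a finite, differentiable, strictly convex function $\Phi$, it states that $\nabla\Phi$ is a homeomorphism onto $\operatorname{int}\operatorname{dom}\Phi^*$, and that on this set $\Phi^*$ is strictly convex and differentiable, with $\nabla\Phi^*=(\nabla\Phi)^{-1}$. So (4) has the unique solution $y=Tx$, which gives (2). ∎

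## Appendix B. Proofs for Essential Faces

We use one elementary fact repeatedly. If $x$ is not orthogonal to any difference of distinct vertices of a polytope $Q$, then

$$
g_Q(x+ta)=g_{Q^a}(x)\quad\text{for all sufficiently large }t.\tag{6}
$$

**Proof of Lemma 5.3.** Translating $Q$ adds a constant to $g_Q$, so assume $Q\subset V$. Put $j=\dim V$.

*Step 1: existence of (3).* The normal cones of the vertices are pointed, $j$-dimensional, and tile $V$. Triangulating them gives $g_Q=\sum_Kv_K\mathbf 1_K$ almost everywhere, with finitely many simplicial cones $K$. If $K$ has generators $r_1,\dots,r_j$, a linear change of variables from the positive orthant gives

$$
\partial_{r_1}\cdots\partial_{r_j}\mathbf 1_K=|\det(r_1,\dots,r_j)|\,\delta_0.
$$

Let $a_1,\dots,a_N$ list the generators of all the cones. Applying $\partial_{a_1}\cdots\partial_{a_N}$ term by term gives (3).

*Step 2: if $Q$ is not essential, then $q=0$.* Write $h_Q=\sum_ic_ih_{Q_i}$ with $\dim Q_i<j$. Restricting to $V$ replaces $Q_i$ by $P_VQ_i$, so we may take $Q_i\subset V$. Choose a nonzero $u_i\in V$ orthogonal to $L_{Q_i}$. Then $\partial_{u_i}g_{Q_i}=0$, so $\prod_i\partial_{u_i}$ annihilates $g_Q$. Applying this operator to (3) gives $q(\zeta)\prod_i(u_i^\top\zeta)=0$ as a polynomial in $\zeta$. Hence $q=0$.

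*Step 3: if $q=0$, then $g_Q$ expands in proper faces.* Write $\tau_ag=g(\cdot+a)$. Since $\tau_{ta}-I=\int_0^t\tau_{sa}\partial_a\,ds$, identity (3) with $q=0$ implies

$$
(\tau_{t_1a_1}-I)\cdots(\tau_{t_Na_N}-I)\,g_Q=0\qquad\text{for all }t_1,\dots,t_N>0.
$$

Let $t_1\to\infty$, then $t_2\to\infty$, and so on. By (6) and bounded convergence, each limit exists in the sense of distributions. We obtain

$$
g_Q=\sum_{\emptyset\ne J\subseteq\{1,\dots,N\}}(-1)^{|J|+1}g_{Q^J}\quad\text{almost everywhere}.\tag{7}
$$

Here $Q^J$ is the face reached by maximizing the functionals $a_i$, $i\in J$, successively in increasing order of $i$. The first of these functionals is nonconstant on $Q$, so $Q^J$ is a proper face.

Taking the inner product of (7) with $x$ gives the same identity for support functions. Thus $Q$ is not essential. Steps 2 and 3 together prove the lemma. ∎

**Lemma B.1 (Asymmetric perturbations).** Let $\gamma$ be the standard Gaussian density on $L$. Let $\varphi\in C_c^\infty(L)$ be even, nonnegative and not identically zero. Let $D=\partial_{a_1}\cdots\partial_{a_N}$, where the $a_i\in L$ are nonzero and $N\ge3$ is odd.

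For small $\eta>0$, the function $f=\gamma+\eta D\varphi$ is a smooth positive density with mean zero, and $\nu=2\eta D\varphi$. This noise is symmetric along $V$ if and only if some $a_i$ is orthogonal to $V$. In particular, it is not centrally symmetric.

*Proof.* The function $D\varphi$ is odd and compactly supported. Its integral and first moments vanish, by integration by parts. This gives the first claims.

The transform $\hat\nu(\zeta)$ is a nonzero constant times $\hat\varphi(\zeta)\prod_i(a_i^\top\zeta)$, and $\hat\varphi$ is nonzero near the origin. So $\hat\nu$ vanishes on $V$ exactly when one of the linear factors does. ∎

**Proof of Theorem 5.2.** For every face $F$,

$$
(g_F*\nu)(x)=(g_F*\nu_{L_F})(P_{L_F}x),\tag{8}
$$

where the convolution on the right is taken in $L_F$.

(a) Suppose $g_S*\nu=0$, and let $F=S^a$ be an essential face. By (6) and dominated convergence,

$$
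(g_F*\nu)(x)=\lim_{t\to\infty}(g_S*\nu)(x+ta)=0.
$$

With $V=L_F$, equation (8) gives $g_F*\nu_V=0$ on $V$. Take identity (3) for $F$, and let $D$ be its differential operator. For every $\varphi\in C_c^\infty(V)$, Fubini's theorem gives

$$
0=(g_F*\nu_V)*D\varphi=(g_F*D\varphi)*\nu_V=\big(q(\partial)\varphi\big)*\nu_V.
$$

Taking Fourier transforms and varying $\varphi$, we get $q(i\zeta)\hat\nu_V(\zeta)=0$ for all $\zeta\in V$. Since $q\ne0$, the continuous function $\hat\nu_V$ vanishes on a dense set. Hence $\nu_V=0$.

Conversely, Lemma 5.3 and induction on dimension give

$$
g_S=\text{constant}+\sum_{F\text{ essential}}m_F\,g_F\quad\text{almost everywhere},
$$

with integers $m_F$. If the noise is symmetric along each such $L_F$, then $g_F*\nu=0$ by (8). The constant contributes nothing, since $\int\nu=0$. Thus $g_S*\nu=0$.

(b) Symmetry along a subspace passes to its subspaces, so the containment condition suffices by (a). Suppose instead that some essential face $F$ has $L_F\not\subseteq U$ for all $U\in\mathcal U$. For each $U$, choose $a_U\in L$ orthogonal to $U$ but not to $L_F$. Append nonzero vectors of $L_F$ until the list has odd length at least three. Lemma B.1 gives noise that is symmetric along every $U$ but not along $L_F$. By (a), it is not balanced.

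(c) If $S$ is essential, apply (a) with $F=S$. Otherwise, every essential face has $L_F\ne L$. For each such face, choose a nonzero $a_F\in L$ orthogonal to $L_F$, and pad the list to odd length at least three. Lemma B.1 and (a) give balanced noise that is not centrally symmetric. ∎

## Appendix C. Proofs for Standard Feasible Sets

**Proof of Lemma 6.1.** Put $j=\dim Q$, and suppose $h_Q=\sum_ic_ih_{Q_i}$ with $\dim Q_i\le j-1$. The one-sided directional derivative of $h_Q$ at $u$ is $h_{Q^u}$, and likewise for each $Q_i$. Differentiating at $u$ and at $-u$ and subtracting gives

$$
h_{Q^u}=h_{Q^{-u}}+\sum_ic_i\big(h_{Q_i^u}-h_{Q_i^{-u}}\big).
$$

If $u$ is constant on $Q_i$, the $i$th term vanishes. Otherwise both faces in that term have dimension at most $j-2$. The face $Q^{-u}$ also has dimension at most $j-2$. This contradicts the assumption that the facet $Q^u$ is essential.

For simplices, argue by induction from a segment: the face opposite a facet is a vertex. ∎

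**Proof of Theorem 6.2(a).** Every face of a zonotope is a translate of a sum of segments, so only the edges are essential. Theorem 5.2(a) gives the first claim.

A polytope whose two-dimensional faces are all centrally symmetric is a zonotope (Ziegler, 1995, Section 7.3). Any other polytope therefore has a two-dimensional face $F$ that is not centrally symmetric. If $h_F$ were a combination of support functions of segments and points, then $h_F(x)-h_F(-x)$ would be linear, and $F$ would be a translate of $-F$. So $F$ is essential, and Theorem 5.2(b) gives the second claim. ∎

**Proof of Theorem 6.2(b).** Let $x_{[1]}\ge\dots\ge x_{[d]}$ be the ordered coordinates of $x$, and let $\Delta_I=\operatorname{conv}\{e_i:i\in I\}$. Then $h_{S_\omega}(x)=\sum_j\omega_jx_{[j]}$. We use the counting identity behind sample L-moments (Hosking, 1990):

$$
\sum_{|I|=r+1}h_{\Delta_I}(x)=\sum_{j=1}^d\binom{d-j}{r}x_{[j]}.
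$$

The coefficient $\binom{d-j}r$ is a polynomial in $j$ of degree exactly $r$. With $\rho=\rho(\omega)$, it follows that

$$
h_{S_\omega}=\sum_{r=0}^{\rho}y_r\sum_{|I|=r+1}h_{\Delta_I},\qquad y_\rho\ne0.\tag{9}
$$

If the noise is symmetric along $L_{\Delta_I}$ whenever $|I|=\rho+1$, then the oracle of each term in (9) has zero convolution with $\nu$. The noise is therefore balanced.

For the converse, first suppose $\rho=d-1$. Then (9) expresses the support function of the full simplex through $h_{S_\omega}$ and lower-dimensional terms. Since the simplex is essential and $\dim S_\omega=d-1$, the polytope $S_\omega$ is essential.

In general, fix $I$ with $|I|=\rho+1$. Consider the face that distributes $\omega_1,\dots,\omega_{\rho+1}$ freely over $I$ and assigns the remaining weights in a fixed order. It is a copy of the rank-weight polytope of these $\rho+1$ weights, whose interpolating polynomial still has degree $\rho$. By the preceding case, this face is essential, and its direction space is $L_{\Delta_I}$. Theorem 5.2(a) gives symmetry along $L_{\Delta_I}$, which is the stated condition. ∎

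**Proof of Theorem 6.2(c).**

*Matroids.* For a matroid $M$ on a ground set $E$, with base polytope $P_M$, Ardila, Benedetti and Doker (2010, Theorem 2.6) prove

$$
h_{P_M}=\sum_{A\subsetneq E}(-1)^{\operatorname{rank}(M/A)+1}\beta(M/A)\,h_{\Delta_{E\setminus A}},
$$

where $\beta$ is the beta invariant. If $M$ is connected and $|E|\ge2$, then $\beta(M)\ne0$ (Crapo, 1967) and $\dim P_M=|E|-1$. So $\Delta_E$ appears with a nonzero coefficient, and every other term has smaller dimension. Since $\Delta_E$ is essential, so is $P_M$.

*Paths.* Discard all nodes and arcs that lie on no $s$–$t$ path, and allow parallel arcs. The path polytope is the set of nonnegative unit flows. It contains a strictly positive point, so its dimension is $\#\text{arcs}-\#\text{nodes}+1$.

We use induction on the number of arcs. If there is no internal node, the polytope is a simplex of positive dimension. Otherwise, let $v$ be the first internal node in a topological order. All arcs entering $v$ come from $s$.

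If only one arc enters $v$, contract it. Paths correspond bijectively, the hypotheses persist, and the polytope changes by an affine isomorphism. The induction hypothesis applies.

If two distinct arcs $e,e'$ enter $v$, delete $e$. Any path through $e$ can use $e'$ instead, so every remaining arc lies on a path and every internal node is still avoided by some path. At least two paths remain, one through $e'$ and one avoiding $v$. By the dimension formula and induction, $\{w_e=0\}$ is an essential facet. The opposite face is not a facet, because of the chain of faces

$$
\{w_e=1\}\subsetneq\{w_e+w_{e'}=1\}\subsetneq S.
$$

Lemma 6.1 completes the induction.

*Assignment.* Let $G\subseteq K_{n,n}$ be a connected spanning subgraph in which every edge lies in a perfect matching. The doubly stochastic matrices supported on $G$ form a polytope $S_G$ of dimension $|E(G)|-2n+1$.

Start with the graph consisting of the edges $(i,i)$, $(1,i)$ and $(i,1)$ for all $i$. Its perfect matchings are the identity and the transpositions $(1\ i)$. Its polytope has $n$ vertices and dimension $n-1$, so it is a simplex and is essential.

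Add the remaining edges $e=(i,j)$, with $i\ne j$ and $i,j\ge2$, one at a time. Each lies in the perfect matching given by the cycle $1\to i\to j\to1$. Hence $S_G=\{w_e=0\}$ is a facet of $S_{G+e}$. The opposite face satisfies

$$
\{w_e=1\}\subsetneq\{w_{ii}=0\}\subsetneq S_{G+e},
$$

where the transposition $(1\ i)$ and the identity show that the two inclusions are strict. By Lemma 6.1, every polytope in the sequence is essential, including the last. ∎

## Appendix D. Proofs for Decision Consistency

**Proof of Theorem 7.1.** Translate $S$ so that $S=-S$. Lemma 3.2(b) applies. If the noise is balanced, the unique Bayes report is $\mu$, so decision consistency holds. Now assume decision consistency.

*Step 1: parallel gradients.* Let $\Psi=\Phi_-^*$ on $\operatorname{int}S$. Since $h_S$ is even, $\Phi_+(x)=\Phi_-(-x)$. The conjugate of $\Phi_+$ is therefore $\check\Psi(w):=\Psi(-w)$. By (2), the mean $\mu=-\nabla\Psi(w)$ has Bayes report

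$$
\theta=-\tfrac12\big(\nabla\Psi(w)+\nabla\check\Psi(w)\big).
$$

The vectors $\theta$ and $\mu$ share an optimizer, so smoothness makes them linearly dependent. Let $w_0=\nabla\Phi_-(0)$, which is the unique critical point and the minimizer of $\Psi$. Then

$$
\nabla\check\Psi(w)\in\mathbb R\,\nabla\Psi(w)\qquad\text{for all }w\ne w_0.\tag{10}
$$

*Step 2: boundary values.* Using $h_S(z)=z^\top g_S(z)$ and $\mathbb E\varepsilon=0$, we have for $x\neq0$

$$
\Psi(\nabla\Phi_-(x))=x^\top\nabla\Phi_-(x)-\Phi_-(x)=\mathbb E\big[\varepsilon^\top\big(g_S(x-\varepsilon)-g_S(x)\big)\big].
$$

Because $S$ is strictly convex, $g_S$ is continuous away from the origin. It is also homogeneous of degree zero. So the right side tends to zero as $\|x\|\to\infty$, by dominated convergence. Since $\nabla\Phi_-$ is a homeomorphism onto $\operatorname{int}S$, it follows that $\Psi(w)\to0$ as $w\to\partial S$.

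Put $t_0=\Psi(w_0)$. By strict convexity, $\Psi$ increases strictly from $t_0$ to $0$ along each ray from $w_0$ to the boundary. Its range is $J=[t_0,0)$.

*Step 3: common level sets.* For $t_0<t<0$, the set $\{\Psi=t\}$ bounds a compact convex body inside $\operatorname{int}S$, and $\nabla\Psi\ne0$ on it. It is therefore a $C^1$ hypersurface, and it is connected because $k\ge2$. By (10), all tangential derivatives of $\check\Psi$ vanish on it, so $\check\Psi$ is constant there. The level $t_0$ is a single point. Hence there is a function $\phi:J\to J$ with

$$
\Psi(-w)=\phi(\Psi(w))\qquad\text{for all }w\in\operatorname{int}S.
$$

Restricting to one ray from $w_0$ shows that $\phi$ is continuous.

*Step 4: the involution.* Applying the last identity twice gives $\phi\circ\phi=\mathrm{id}$. A continuous bijection of a half-open interval onto itself is increasing. If $\phi(t)>t$, then $t=\phi(\phi(t))>\phi(t)$, a contradiction, and $\phi(t)<t$ is excluded in the same way. So $\phi=\mathrm{id}$ and $\check\Psi=\Psi$. Inverting the gradients gives $\nabla\Phi_+=\nabla\Phi_-$, which is balance.

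*Step 5: ellipsoids and $\ell_p$ balls.* This step is the classical energy-distance argument. In both cases, $h_S(x)=\mathbb E|Z^\top x|$ for an integrable random vector $Z$ with full support in $L$. For an ellipsoid, take $Z$ Gaussian. For an $\ell_p$ ball, take suitably scaled i.i.d. symmetric stable coordinates of index $p/(p-1)\in(1,2]$.

Balance makes $h_S*\nu=\Phi_--\Phi_+$ constant. Let $\nu_z$ be the image of the signed measure $\nu$ under $e\mapsto z^\top e$. Use $\int\nu=0$ and the identity $|s-t|=\int(\mathbf 1_{s\le r}-\mathbf 1_{t\le r})^2\,dr$ to obtain

$$
0=\iint h_S(x-e)\,\nu(x)\nu(e)\,dx\,de=-2\,\mathbb E\int_{\mathbb R}\nu_Z\big((-\infty,r]\big)^2\,dr.
$$

Thus $\nu_Z=0$ almost surely, and in particular $\hat\nu(Z)=0$ almost surely. Full support and continuity give $\hat\nu=0$, so the noise is centrally symmetric. Conversely, central symmetry implies balance by (1). ∎

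**Proof of Theorem 7.2.** The optimizer is not unique at the origin, so $0\notin B$, and the balls $B$ and $-B$ are disjoint. Take identity (3) for $S$. After applying further directional derivatives, we may assume that its operator $D$ has odd order at least three.

Choose $\varphi$ as in Lemma B.1, with compact support $K\subset B\cup(-B)$, and let $f=\gamma+\eta D\varphi$. This density is smooth, positive and not centrally symmetric, which proves item 1. By (1) and (3),

$$
\nabla\Phi_--\nabla\Phi_+=2\eta\,g_S*D\varphi=2\eta\,q(\partial)\varphi.\tag{11}
$$

The right side vanishes outside $K$. So the homeomorphism $T$ in (2) fixes every point outside $K$, which proves item 3.

Since $T$ is injective, it maps $K$ into $K$, and hence $T(B)\subseteq B\cup(-B)$. The set $T(B)$ is connected and contains the nonempty set $B\setminus K$. Therefore $T(B)\subseteq B$, and likewise $T(-B)\subseteq-B$.

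If $x=-\mu$ lies in one of the two balls, then so does $(x+Tx)/2=-\theta(\mu)$, by convexity. The vectors $\mu$ and $\theta(\mu)$ then have the same unique optimizer. Together with item 3, this proves item 2.

If $S$ is essential, then $q\ne0$, and taking Fourier transforms shows that $q(\partial)\varphi\not\equiv0$. By (11), the imbalance is nonzero on a nonempty open set. Lemma 3.2(a) gives item 4. ∎

**Proof of Proposition 7.3.** Center $S_\omega$ in $L=\{x:\sum_ix_i=0\}$. Each function $\Phi\in\{\Phi_+,\Phi_-\}$ is strictly convex and invariant under permutations of coordinates. Let $\pi$ exchange coordinates $i$ and $j$, and put $w=\nabla\Phi(x)$. Then $\nabla\Phi(\pi x)=\pi w$.

If $x_i=x_j$, this gives $w_i=w_j$. Otherwise, strict monotonicity of the gradient gives

$$
0<(w-\pi w)^\top(x-\pi x)=2(w_i-w_j)(x_i-x_j).
$$

So both gradient maps preserve the order and ties of the coordinates. Since $\nabla\Phi_-(x)=\nabla\Phi_+(Tx)$, the vectors $x$, $Tx$ and $(x+Tx)/2$ all have the same order and ties. By (2), so do $\mu$ and $\theta(\mu)$. The optimal face of $S_{\omega'}$ depends only on this information. ∎
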